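# A SHARP BOUND ON LOCAL MINIMA AND A GLOBAL PROXIMAL LINEARIZED ALGORITHM FOR DUAL QUATERNION HAND-EYE CALIBRATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Least squares hand-eye calibration minimizes a convex quadratic form $x^\top Hx$ over the unit dual quaternions, which form a nonconvex and unbounded set. The proximal linearized algorithm of Li, Chen and Li for this model is known to approach stationarity along bounded subsequences. We prove that, for arbitrary data, the model has at most five local minimum values, and at most five strict local minimizers up to sign. Five occur for data arbitrarily close to one exact, uniquely solvable instance, and each of them attracts the algorithm for every constant step size below $1/\|H\|_2$. The upper bound comes from a dimension-free theorem. Subject to $x^\top Px=1$ and $x^\top Qx=0$, where $P$ is positive semidefinite of rank $r$, a quadratic form has at most $r+2$ local minimum values, and at most $r+1$ if $Q$ vanishes on the kernel of $P$. Both bounds are sharp, the second for $r\ge2$. Finally, we run the same iteration, with the same projection formula and step sizes, on eight dual quaternions at once. For all data and every nonsingular feasible start, an explicit rounding of the iterates gives unit dual quaternions whose objective values converge to the global infimum. No boundedness assumption is needed.

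**Key words:** *dual quaternion optimization, hand-eye calibration, local nonglobal minimizer, quadratic constraints, proximal linearized algorithm, global optimality*

**Mathematics Subject Classification:** *90C20, 90C26, 90C46, 65K05*

## 1 Introduction

A dual quaternion $\breve{\boldsymbol q}=\boldsymbol q+\epsilon\boldsymbol q'$ consists of two quaternions joined by a symbol $\epsilon$ with $\epsilon^2=0$. It is a unit dual quaternion if the coefficient vectors $q,q'\in\mathbb R^4$ of its two parts satisfy $\|q\|=1$ and $q^\top q'=0$. Rigid motions of space correspond to pairs $\pm\breve{\boldsymbol q}$ of unit dual quaternions, and composition corresponds to multiplication.

Hand-eye calibration asks for the rigid motion between a robot gripper and a camera fixed to it. Measured motions $\breve{\boldsymbol a}_i$ and $\breve{\boldsymbol b}_i$ of the two devices give equations $\breve{\boldsymbol a}_i\breve{\boldsymbol q}=\breve{\boldsymbol q}\breve{\boldsymbol b}_i$. Noise makes these inconsistent, so one solves

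$$\min\ \sum_{i=1}^m\|\mathrm{vec}(\breve{\boldsymbol a}_i\breve{\boldsymbol q}-\breve{\boldsymbol q}\breve{\boldsymbol b}_i)\|^2\qquad\text{s.t. }\breve{\boldsymbol q}\text{ is a unit dual quaternion},\tag{1.1}$$

where vec lists the eight real coefficients.

Direct methods for the calibration equations include those of Shiu and Ahmad [13] and Daniilidis [5]. Heller, Henrion and Pajdla [7] applied polynomial optimization to (1.1). Dekel, Härenstam-Nielsen and Caccamo [6] solved it globally by a scalar search over an eigenvalue problem, assuming that the rotation data are not exactly consistent. They also described its stationary values by a polynomial of degree 28, and reported that a randomly started local solver can miss the optimum.

Iterative methods have been used at least since Horaud and Dornaika [8]. Li, Chen and Li [9] reduced the projection onto the unit dual quaternions to a quartic equation; see [10] for the degenerate cases. They built a proximal linearized algorithm on this projection and proved asymptotic stationarity along bounded subsequences. In their noiseless test it reached the true solution from random starts. This leaves two questions. How many wrong answers can local search return? Can an iteration this simple be made to reach the optimal value for all data?

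Counts of local minimizers are known for trust-region problems. Martínez [11] proved that a quadratic function has at most one local nonglobal minimizer on a sphere. For a general quadratic constraint, Wang, Song and Xia [16] gave an example with two, and Ai, Zhang and Yuan [1] proved that two is the maximum under a joint definiteness assumption. Song, Liu, Wang and Xia [14] derived local optimality conditions for homogeneous problems with two quadratic constraints. They showed that nonstrict local nonglobal minimizers can be infinite in number, so one should count values or strict minimizers. None of these counts applies to (1.1).

In this paper, we answer both questions. First, we bound the number of local minimum values of a homogeneous problem with two equality constraints in terms of the rank $r$ of its positive semidefinite normalization, independently of the number of variables. Equality-constrained trust-region problems are the case $r=1$. For (1.1) the bound is five. Second, we show that the bounds are attained. In particular, (1.1) can have five attracting local minimizers at arbitrarily small noise. Third, we give a block form of the algorithm of [9] whose objective values converge to the global infimum for all data, even if the iterates are unbounded.

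The block form is a square Burer–Monteiro factorization [4], and its rounding step is due to Sturm and Zhang [15]. Hidden convexity under two homogeneous quadratic constraints is classical [12], and Beck and Vaisbourd [3] obtained global guarantees for first-order methods on the trust-region subproblem. What is new in Section 5 is the convergence theorem for the projected iteration on this unbounded set.

Section 2 collects preliminaries. Section 3 proves the upper bounds, and Section 4 proves their sharpness. Section 5 treats the block algorithm, and Section 6 concludes.

## 2 Preliminary on Dual Quaternions and Local Minimizers

For a symmetric matrix $A$, write $A(x,y)=x^\top Ay$ and $A(x)=A(x,x)$. We consider

$$\min\ H(x)\qquad\text{s.t. } P(x)=1,\quad Q(x)=0,\tag{2.1}$$

where $H,P,Q$ are real symmetric $n\times n$ matrices and $P\succeq0$ has rank $r$. A *local minimum value* is the value of $H$ at a local minimizer. A local minimizer is *nonglobal* if some feasible point has a smaller value.

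The main example is $x=(q,q')\in\mathbb R^d\times\mathbb R^d$ with

$$P=\begin{pmatrix}I_d&0\\0&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&I_d\\I_d&0\end{pmatrix}.$$

We denote its feasible set by $\Omega_d$. Here $r=d$, and the form $Q$ vanishes on $\ker P$. For $x\in\Omega_d$, the vectors $Px$ and $Qx$ are orthogonal and have norms $1$ and $\|x\|$. The residuals in (1.1) are linear in $x=\mathrm{vec}\,\breve{\boldsymbol q}$. Hence (1.1) is problem (2.1) on $\Omega_4$ with some $H\succeq0$.

The following conditions are of a known type [1, 14]. We prove them to show that no regularity assumption is needed.

**Lemma 2.1.** *Let $x$ be a local minimizer of (2.1) that is nonglobal or satisfies $Qx\ne0$. Put $\lambda=H(x)$. Then there is $\mu\in\mathbb R$ such that $S=H-\lambda P-\mu Q$ satisfies*

$$Sx=0,\qquad S(v)\ge0\quad\text{whenever } Q(x,v)=0.\tag{2.2}$$

*Proof.* Suppose that $Qx=0$ and that a feasible $y$ has $H(y)<\lambda$. Then $Q(x+ty)=0$ for all $t$, and

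$$(H-\lambda P)(x+ty)=2t\,(H-\lambda P)(x,y)+t^2(H(y)-\lambda)$$

is negative for small $t$ of a suitable sign. Normalizing $x+ty$ contradicts local minimality. So $Qx\neq0$ in both cases.

Since $P(x)=1$ and $Q(x)=0$, the vectors $Px$ and $Qx$ are independent. The standard necessary conditions give $Sx=0$, and $S(v)\ge0$ when $P(x,v)=Q(x,v)=0$. Replacing $v$ by $v-P(x,v)x$ changes neither $S(v)$ nor $Q(x,v)$, which yields (2.2). □

We call a local minimizer *nondegenerate* if $Qx\ne0$ and the inequality in (2.2) is strict for $v\notin\mathbb Rx$. Such a point is a strict local minimizer and an isolated stationary point. By the implicit function theorem, it persists as a nondegenerate local minimizer, depending continuously on the data, under small changes of $(H,P,Q)$.

With a constant step size $\kappa>0$, the proximal linearized iteration of [9] on $\Omega_d$ is

$$x_{t+1}\in\arg\min\{\|x-(I-\kappa H)x_t\| : x\in\Omega_d\},\qquad x_1\in\Omega_d.\tag{2.3}$$

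**Lemma 2.2.** *Let $d\ge3$, $H\succeq0$ and $\kappa\|H\|_2<1$. Put $\Delta_t=x_{t+1}-x_t$. Then*

$$H(x_{t+1})\le H(x_t)-(\kappa^{-1}-\|H\|_2)\|\Delta_t\|^2,\tag{2.4}$$

*so $\sum_t\|\Delta_t\|^2<\infty$. Moreover, there are matrices $\Lambda_t=\lambda_tP+\mu_tQ$ with*

$$\Lambda_tx_{t+1}=Hx_t+\kappa^{-1}\Delta_t,\qquad I-\kappa\Lambda_t\succeq0.\tag{2.5}$$

*In particular, every cluster point is stationary.*

*Proof.* Comparing $x_{t+1}$ with $x_t$ in (2.3) gives $\|\Delta_t\|^2+2\kappa H(x_t,\Delta_t)\le0$. This implies (2.4), as in [9]. The equation in (2.5) is the first-order condition for (2.3). By the second-order condition, $I-\kappa\Lambda_t$ is positive semidefinite on a subspace of codimension two. Each of its eigenspaces has dimension at least $d\ge3$, so no eigenvalue is negative. The last assertion follows from (2.5) and $\Delta_t\to0$. □

## 3 Count the Local Minima on the Unit Dual Quaternion Set

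Let $x_1,\dots,x_N$ be local nonglobal minimizers of (2.1) with values $\lambda_1<\dots<\lambda_N$. Let $\mu_j$ and $S_j$ be given by Lemma 2.1. Write $P_{jk}=P(x_j,x_k)$ and $Q_{jk}=Q(x_j,x_k)$. Computing $H(x_j,x_k)$ from $S_jx_j=0$ and from $S_kx_k=0$, we get

$$P_{jk}=-\tau_{jk}Q_{jk},\qquad \tau_{jk}:=\frac{\mu_k-\mu_j}{\lambda_k-\lambda_j}\qquad(j<k).\tag{3.1}$$

Relations (2.2) and (3.1) survive when the $x_j$ are multiplied by nonzero constants. We allow such rescaling in the next three lemmas.

**Lemma 3.1.** *Let $j<k$. Let $y$ satisfy $Q(y)=0$, $P(y)>0$ and $\lambda_y:=H(y)/P(y)<\lambda_j$. Then $Q(y,x_j)$ and $Q(y,x_k)$ are nonzero, and $t=Q_{jk}/Q(y,x_k)$ satisfies*

$$2\tau_{jk}\,t\,Q(y,x_j)\ \ge\ t^2\,\frac{\lambda_j-\lambda_y}{\lambda_k-\lambda_j}\,P(y)+P(x_j-ty).\tag{3.2}$$

*Consequently,*

$$P_{jk}\,Q(y,x_j)\,Q(y,x_k)<0.\tag{3.3}$$

*Proof.* We have $S_j(y)=(\lambda_y-\lambda_j)P(y)<0$, and likewise $S_k(y)<0$. The first assertion follows from (2.2).

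The vector $v=x_j-ty$ satisfies $Q(x_k,v)=0$. Therefore

$$0\le S_k(v)=S_j(v)-(\lambda_k-\lambda_j)P(v)-(\mu_k-\mu_j)Q(v).$$

Here $S_j(v)=t^2S_j(y)$ and $Q(v)=-2tQ(y,x_j)$. Division by $\lambda_k-\lambda_j$ gives (3.2).

The right side of (3.2) is positive: its first term is positive if $t\ne0$, and its second if $t=0$. By (3.1), the left side equals $-2P_{jk}Q(y,x_j)/Q(y,x_k)$. This proves (3.3). □

Thus a single better point orients all the minimizers so that they form obtuse angles. The classical argument for obtuse families now applies.

**Lemma 3.2.** *The signs of the $x_j$ can be chosen so that $P_{jk}<0$ for all $j\ne k$. The kernel of the Gram matrix $(P_{jk})$ is then either zero or spanned by a vector with positive entries.*

*Proof.* Take a feasible $y$ with $H(y)<\lambda_1$, and choose the signs so that $Q(y,x_j)>0$. Then (3.3) gives $P_{jk}<0$.

Let $c\neq0$ be a kernel vector. If its entries had both signs, we would have $\sum P_{jk}|c_j||c_k|<\sum P_{jk}c_jc_k=0$, contradicting $P\succeq0$. So we may assume $c\ge0$. If $c_j=0$, then $\sum_kP_{jk}c_k<0$, which is also impossible. Thus no nonzero kernel vector has a zero entry, and the kernel has dimension at most one. □

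The dual quaternion structure excludes the second alternative. Here we need the full inequality (3.2).

**Lemma 3.3.** *If $Q(z)=0$ for all $z\in\ker P$, then $(P_{jk})$ is nonsingular.*

*Proof.* Suppose not. Then $N\ge2$. By Lemma 3.2 we can rescale so that $P_{jk}<0$ for $j\ne k$ and $z=\sum_jx_j\in\ker P$. It follows that

$$P_{jj}=\sum_{k\ne j}|P_{jk}|.\tag{3.4}$$

By (3.1), $Q_{jk}$ and $\tau_{jk}$ are nonzero and have the same sign. For $i<j<k$, inequality (3.3) with $y=x_i$ gives $Q_{ij}Q_{ik}>0$. Hence, for each $i<N$, all the numbers $Q_{ij}$ and $\mu_j-\mu_i$ with $j>i$ have a common sign $s_i$. Replacing $Q$ and the $\mu_j$ by their negatives if necessary, we assume $s_1=1$.

Put $\Gamma_j=\sum_{k>j}|Q_{jk}|$. We claim that

$$\Gamma_j<Q_{1j}\qquad\text{whenever } s_j=-1.\tag{3.5}$$

Fix such a $j$, and choose $k>j$ for which $\tau:=|\tau_{jk}|$ is smallest. Put $\gamma=Q_{1j}>0$ and $\omega=|P_{1j}|=\tau_{1j}\gamma$. By (3.1) and (3.4),

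$$P_{11}\ge\omega,\qquad P_{jj}\ge\omega+\tau\Gamma_j.$$

Apply (3.2) with $y=x_1$. Then $t=Q_{jk}/Q_{1k}=-a$ with $a>0$, and the left side is $2a\tau\gamma$. Since $\mu_k>\mu_1$, the first term on the right is at least

$$a^2\,\frac{\lambda_j-\lambda_1}{\lambda_k-\lambda_j}\,\omega=a^2\gamma\,\frac{\mu_j-\mu_1}{\lambda_k-\lambda_j}>a^2\gamma\,\frac{\mu_j-\mu_k}{\lambda_k-\lambda_j}=a^2\tau\gamma.$$

The second term is

$$P_{jj}-2a\omega+a^2P_{11}\ge\omega(1-a)^2+\tau\Gamma_j\ge\tau\Gamma_j.$$

Thus $\Gamma_j<(2a-a^2)\gamma\le\gamma$, which proves (3.5).

Since $\Gamma_1=\sum_{j>1}Q_{1j}$, we obtain

$$\tfrac12Q(z)=\sum_{j<N}s_j\Gamma_j\ \ge\ \Gamma_1-\sum_{j:\,s_j=-1}\Gamma_j\ \ge\ Q_{1N}>0.$$

This contradicts $Q(z)=0$. □

**Theorem 3.4.** *Problem (2.1), with $P\succeq0$ of rank $r$, has at most $r+2$ local minimum values and at most $r+2$ pairs $\pm x$ of strict local minimizers. If $Q$ vanishes on $\ker P$, both bounds improve to $r+1$.*

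*Proof.* The Gram matrix $(P_{jk})$ has rank at most $r$. Lemma 3.2 gives $N\le r+1$, and Lemma 3.3 gives $N\le r$ in the second case. The global minimum, if attained, contributes one more value.

For strict minimizers we must separate equal values. Take finitely many strict local minimizers, distinct up to sign. Choose compact feasible neighborhoods $U_j$ on which they are the unique minimizers, with the sets $U_j\cup(-U_j)$ pairwise disjoint. For all symmetric $H'$ near $H$, the minimum $m_j(H')$ of $H'$ over $U_j$ is attained in the relative interior of $U_j$. So it is a local minimum value for $H'$.

Each $m_j$ is concave, hence differentiable almost everywhere, and its gradient has the form $xx^\top$ with $x\in U_j$. For $j\neq k$ these gradients never coincide. The closed set $\{m_j=m_k\}$ therefore has empty interior. Hence some $H'$ near $H$ makes all the $m_j(H')$ distinct, and the bound on values applies. □

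**Corollary 3.5.** *For arbitrary data, problem (1.1) has at most five local minimum values, and its strict local minimizers represent at most five rigid motions. The rotation quaternions of local nonglobal minimizers with distinct values are linearly independent. After suitable sign changes, their pairwise inner products are negative.*

The same holds for every quadratic form on $\Omega_4$, so the residuals may be weighted arbitrarily. For $r=1$, Lemma 3.2 allows two nonglobal values, in agreement with [1]. We finish the section with two rank-one examples. The first is of the kind found in [16].

**Example 3.6.** In the variables $(v,u,w)\in\mathbb R^3$, let $P=v^2$ and $Q=2uw-2v^2$. Up to sign, the feasible points are $(1,1/w,w)$. Write $\varphi(w)$ for the objective along this curve.

(a) For $H=w^2+336u^2-30wv-440uv$,

$$\varphi'(w)=2(w+4)(w-2)(w-3)(w-14)/w^3.$$

There are three nondegenerate local minimizers, and $\varphi(14)<\varphi(2)=-192<\varphi(-4)=267$.

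(b) For $H=w^2-80u^2-22wv-184uv$,

$$\varphi'(w)=2(w+2)(w+1)(w-4)(w-10)/w^3.$$

This problem is unbounded below. It has two nondegenerate local minimizers, with $\varphi(10)=-139.2$ and $\varphi(-2)=120$.

## 4 Nearly Exact Data with Five Local Minima

We first show that one more variable can always produce one more local minimizer.

**Lemma 4.1.** *Suppose that (2.1) has $N\ge2$ nondegenerate local minimizers with distinct values. Then $H$ and $Q$ extend to quadratic forms $H^+$ and $Q^+$ on $\mathbb R^{n+1}$ such that the problem $(H^+,P\oplus1,Q^+)$ has $N+1$ nondegenerate local minimizers with distinct values.*

*Proof.* Let $x$ be the minimizer of largest value, with $\lambda,\mu,S$ as in Lemma 2.1, and put $g=Qx$. The form $S$ is positive semidefinite on $g^\perp$ and negative at the other minimizers. So it has exactly one negative eigenvalue. A kernel vector outside $g^\perp$ would force $S\succeq0$. Hence $\ker S=\mathbb Rx$ by nondegeneracy.

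Let $S_\perp$ and $Q_\perp$ be the restrictions of the two forms to $x^\perp$. Since $g\in x^\perp$, we can put $z=S_\perp^{-1}g$. Then $Sz=g$, so $z$ is $S$-orthogonal to $g^\perp$. If $z\in g^\perp$, then $S(z)=0$, contrary to nondegeneracy. Thus $\mathbb R^n=g^\perp\oplus\mathbb Rz$, and $S\not\succeq0$ gives

$$g^\top S_\perp^{-1}g=S(z)<0.$$

In the splitting $\mathbb Rx\oplus x^\perp$, the Schur complement of the second block of $S-\sigma Q$ is $-\sigma^2g^\top(S_\perp-\sigma Q_\perp)^{-1}g$. This is positive for small $\sigma\ne0$. So $S-\sigma Q$ is nonsingular with exactly one negative eigenvalue. The same is then true of $\hat S=H-\hat\lambda P-\hat\mu Q$, where $\hat\mu=\mu+\sigma$ and $\hat\lambda$ is slightly larger than $\lambda$.

Let $e$ be an eigenvector for the negative eigenvalue of $\hat S$, and define

$$Q^+=\begin{pmatrix}Q&\delta e\\ \delta e^\top&0\end{pmatrix},\qquad H^+=\begin{pmatrix}H&\delta\hat\mu e\\ \delta\hat\mu e^\top&\hat\lambda\end{pmatrix}.$$

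At $\delta=0$ the old minimizers remain nondegenerate, because $\hat\lambda$ exceeds their values. They persist for small $\delta\ne0$. Moreover,

$$H^+-\hat\lambda(P\oplus1)-\hat\mu Q^+=\hat S\oplus0,$$

and $\hat S$ is positive definite on $e^\perp$. For $\delta\neq0$, the last coordinate vector is therefore a nondegenerate local minimizer of value $\hat\lambda$. □

**Theorem 4.2.** *The bound $r+2$ in Theorem 3.4 is attained for every $r\ge1$. For every $d\ge2$, some quadratic form on $\Omega_d$ has $d+1$ nondegenerate local minimizers with distinct values.*

*Proof.* For the first assertion, apply Lemma 4.1 repeatedly to Example 3.6(a).

For the second, apply it $d-2$ times to Example 3.6(b), so that now $v\in\mathbb R^{d-1}$. Shift $u$ and $w$ by linear functions of $v$ to remove the mixed terms from $Q$, and then rescale $u$ and $Q$. We obtain a problem

$$\begin{aligned}H_0&=w^2-4u^2+2w\,h_1^\top v+2u\,h_2^\top v+v^\top Ev,\\ P_0&=\|v\|^2,\qquad Q_0=2(uw+v^\top Wv),\end{aligned}\tag{4.1}$$

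with $d$ nondegenerate local minimizers of distinct values $\lambda_1,\dots,\lambda_d$.

On $\Omega_d$, write $q=(q_0,v)$ and $q'=(q_0',v')$. For $s>0$, define $F_s=G_s+K_s$ by

$$\begin{aligned}G_s&=4\|v\|^2+2\|v'-sWv\|^2+s^4v^\top Ev,\\ K_s&=s^6q_0'^2+2s^5q_0'\,h_1^\top v+2s^2q_0\,h_2^\top v+(s^2+s^6)q_0^2.\end{aligned}\tag{4.2}$$

Make the invertible substitution

$$q_0=s^2u,\qquad q_0'=w/s,\qquad v'=sWv+s^2z.$$

As $s\to0$, the following quadratic forms in $(v,u,w,z)$ converge:

$$P=\|v\|^2+s^4u^2\to P_0,\qquad Q/s=Q_0+2s\,v^\top z\to Q_0,$$

$$s^{-4}(F_s-4P)=H_0+2\|z\|^2+(s^2+s^6)u^2\to H_0+2\|z\|^2.$$

The minimizers of (4.1), extended by $z=0$, are nondegenerate for the limit problem. For small $s$ they give $d$ nondegenerate local minimizers of $F_s$ on $\Omega_d$, with values $4+s^4(\lambda_j+o(1))$.

In the original variables, $F_s\to F_0=4\|v\|^2+2\|v'\|^2$. The point with $q_0=1$ and all other coordinates zero is a nondegenerate local minimizer of $F_0$. It gives one more for $F_s$, with value $o(1)$. □

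It remains to produce $F_s$ from measurements. Consider the exact instance of (1.1) in which $m=8$ and $\breve{\boldsymbol a}_i=\breve{\boldsymbol b}_i$ runs through

$$\frac{\sqrt3+\mathbf i}2,\quad\frac{\sqrt3+\mathbf j}2,\quad\frac{\sqrt3+\mathbf k}2,\quad1+\frac{\epsilon\mathbf i}2,\quad1+\frac{\epsilon\mathbf j}2,\quad1+\frac{\epsilon\mathbf k}2,\quad1,\quad1.\tag{4.3}$$

These are rotations by $60^\circ$ about the three axes, unit translations along them, and two identity motions. The proof below shows that the objective is $F_0$, so the only solutions are $\pm1$.

**Theorem 4.3.** *Every neighborhood of the data (4.3) contains a nonempty open set of unit dual quaternion data for which (1.1) has exactly five strict local minimizers up to sign. They are nondegenerate and have distinct values.*

*Proof.* Let $U,V\in\mathbb R^3+\epsilon\mathbb R^3$ be dual vectors with $U\cdot V=0$, regarded as pure dual quaternions. Then $A=(U+V)/2$ and $B=(U-V)/2$ satisfy $A\cdot A=B\cdot B$. If the real part of this dual number is below one, put $\alpha=\sqrt{1-A\cdot A}$, with positive real part. Both $\breve{\boldsymbol a}=\alpha+A$ and $\breve{\boldsymbol b}=\alpha+B$ are unit dual quaternions. With $\xi=q_0+\epsilon q_0'$ and $\zeta=v+\epsilon v'$, multiplication gives

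$$\breve{\boldsymbol a}\breve{\boldsymbol q}-\breve{\boldsymbol q}\breve{\boldsymbol b}=-V\cdot\zeta+\xi V+U\times\zeta.\tag{4.4}$$

First let $V=0$ and $U=p+\epsilon p'$. The squared residual is

$$\|p\times v\|^2+\|p\times v'+p'\times v\|^2=v^\top J(\Sigma_1+\Sigma_3)v+2v^\top J(\Sigma_2)v'+v'^\top J(\Sigma_1)v',$$

where $J(M)=(\operatorname{tr}M)I_3-M$ and

$$\Sigma=\begin{pmatrix}\Sigma_1&\Sigma_2\\ \Sigma_2^\top&\Sigma_3\end{pmatrix}=\begin{pmatrix}p\\p'\end{pmatrix}\begin{pmatrix}p\\p'\end{pmatrix}^{\!\top}.$$

The map $J$ is invertible and commutes with transposition. So the formula defines a linear bijection from symmetric $6\times6$ matrices $\Sigma$ to quadratic forms in $(v,v')$, which sends $I_6$ to $F_0$. Every such form near $F_0$ is therefore the sum of six squared residuals: take the vectors $(p,p')$ to be the columns of $\Sigma^{1/2}$. As the form tends to $F_0$, these measurements tend to the first six in (4.3).

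Next take $d=4$ in (4.1). For $i=1,2$, choose a unit vector $n_i\perp h_i$ and put $p_i=h_i\times n_i$. Then $p_i\perp n_i$ and $n_i\times p_i=h_i$. Define the last two measurements by

$$(U_7,V_7)=(\epsilon s^2p_1,\ s^3n_1),\qquad (U_8,V_8)=(\epsilon sp_2,\ \epsilon sn_2).$$

Both satisfy $U\cdot V=0$ and tend to the identity motion. By (4.4), their squared residuals are

$$s^6\big(q_0^2+(n_1^\top v)^2+(n_1^\top v')^2\big)+\|s^3q_0'n_1+s^2p_1\times v\|^2$$

and

$$s^2(n_2^\top v)^2+s^2\|q_0n_2+p_2\times v\|^2.$$

Their sum is $K_s+R_s$, where $R_s$ is a quadratic form in $(v,v')$ alone and $R_s\to0$. Choose the first six measurements to realize $G_s-R_s$. The objective of (1.1) is then exactly $F_s$, and the data tend to (4.3).

The proof of Theorem 4.2 supplies five nondegenerate local minimizers with distinct values. They persist for all nearby data, and Corollary 3.5 excludes a sixth. □

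The four nonglobal minimizers of $F_s$ have $q_0=O(s^2)$, so their rotations are wrong by almost $180^\circ$. Since the projection in (2.3) is a global one, one might hope that it jumps away from such points. It does not.

**Theorem 4.4.** *Let $\bar x$ be a nondegenerate local minimizer of (1.1), and let $\kappa\|H\|_2<1$. Then iteration (2.3) converges to $\bar x$ from every feasible start sufficiently close to $\bar x$.*

*Proof.* Let $\Lambda=\lambda P+\mu Q$ be formed from the multipliers at $\bar x$. Its top eigenspace has dimension at least four, so it contains a unit vector $v$ with $Q(\bar x,v)=0$. By (2.2), $\Lambda(v)\le H(v)\le\|H\|_2$. Hence $D=I-\kappa\Lambda\succ0$.

We have $(I-\kappa H)\bar x=D\bar x$. Since $\|y\|^2=D(y)+\kappa\lambda$ on $\Omega_4$,

$$\|y-D\bar x\|^2-\|\bar x-D\bar x\|^2=D(y-\bar x)\qquad(y\in\Omega_4).$$

Thus $\bar x$ is the unique projection of $D\bar x$. It follows that the projections of points near $D\bar x$ are near $\bar x$.

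Choose a compact feasible neighborhood $U$ in which $\bar x$ is the only stationary point and the unique minimizer. Choose a smaller neighborhood $U'$ that one step maps into $U$. For $c$ slightly above $\lambda$, the set $\{x\in U:H(x)<c\}$ lies in $U'$, and so it is invariant by (2.4). By Lemma 2.2, a sequence started there has $\bar x$ as its only cluster point. □

## 5 A Block Proximal Linearized Algorithm

We now remove these traps while keeping the iteration. Let $H\succeq0$ be the $8\times8$ matrix of (1.1), and let

$$f_*=\inf\{H(x):x\in\Omega_4\}.$$

We do not assume that this infimum is attained.

Replace $x$ by a matrix $X\in\mathbb R^{8\times8}$, whose columns are eight dual quaternions. Write $A(X,Y)=\operatorname{tr}(X^\top AY)$ and $A(X)=A(X,X)$, use the Frobenius norm, and set

$$\widehat\Omega=\{X:P(X)=1,\ Q(X)=0\}.$$

Reading the upper and lower halves of $X$ as vectors in $\mathbb R^{32}$ identifies $\widehat\Omega$ with $\Omega_{32}$. So Lemma 2.2 applies. The derivation of the projection in [9, Section 3] uses only inner products and holds in any dimension. When the two halves are linearly independent, the projection is therefore obtained from the same quartic equation.

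To return to one dual quaternion, we use the rank-one decomposition of Sturm and Zhang [15].

**Lemma 5.1.** *From $X\in\widehat\Omega$, at most seven plane rotations of columns and one normalization produce a point $x\in\Omega_4$ with $H(x)\le H(X)$.*

*Proof.* The values of $Q$ on the columns sum to zero. Unless all vanish, two columns $y,z$ have $Q(y)>0>Q(z)$. Solving a quadratic equation gives $\vartheta$ with $Q(y\cos\vartheta+z\sin\vartheta)=0$. Rotating the pair by $\vartheta$ preserves $XX^\top$ and increases the number of columns on which $Q$ vanishes. After at most seven rotations, $Q$ vanishes on all columns $y_i$.

Now $\sum P(y_i)=1$, $\sum H(y_i)=H(X)$ and $H(y_i)\ge0$. Some column therefore has $P(y_i)>0$ and $H(y_i)\le H(X)P(y_i)$. Take $x=y_i/\sqrt{P(y_i)}$. □

**Algorithm 1** Block proximal linearized algorithm.

1. Choose $\kappa>0$ with $\kappa\|H\|_2<1$ and a nonsingular $X_1\in\widehat\Omega$, for example $X_1=\frac12I_8$.
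2. For $t=1,2,\dots$, let $X_{t+1}$ be a projection of $(I-\kappa H)X_t$ onto $\widehat\Omega$.
3. When an estimate is wanted, round $X_t$ to $\hat x_t\in\Omega_4$ by Lemma 5.1.

Put $G=I-\kappa H\succ0$ and $D_t=I-\kappa\Lambda_t\succeq0$. The equation in (2.5) becomes

$$D_tX_{t+1}=GX_t.\tag{5.1}$$

By induction every $X_t$ is nonsingular. In particular, the two halves of $GX_t$ are independent, as the projection formula requires. By (2.4), $H(X_t)$ decreases to a limit $\lambda$. The steps are square summable, so

$$\|X_t\|=O(\sqrt t).\tag{5.2}$$

We need the following case of a theorem of Attouch, Bolte and Svaiter [2, Theorem 2.9]. Let $\Phi$ be proper, lower semicontinuous and semialgebraic. Suppose that, for constants $a,b>0$, a sequence satisfies

$$\Phi(X_{t+1})+a\|\Delta_t\|^2\le\Phi(X_t),\qquad \operatorname{dist}(0,\partial\Phi(X_{t+1}))\le b\|\Delta_t\|.$$

If a subsequence converges to $\bar X$ and its $\Phi$-values converge to $\Phi(\bar X)$, then the whole sequence converges to $\bar X$.

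The next lemma shows that the multipliers converge even when the iterates do not.

**Lemma 5.2.** *Either $X_t$ converges or $\|X_t\|\to\infty$. In both cases $\lambda_t\to\lambda$, and $\mu_t$ converges to some $\mu$.*

*Proof.* Suppose first that $X_t$ has a cluster point. Let $\Phi$ be $H(\cdot)$ plus the indicator function of $\widehat\Omega$. By (2.5),

$$2(H-\Lambda_t)X_{t+1}=2(H-\kappa^{-1}I)\Delta_t$$

belongs to $\partial\Phi(X_{t+1})$. Together with (2.4), the cited theorem gives $X_t\to X_\infty$. The matrices $PX_\infty$ and $QX_\infty$ are independent, so (2.5) shows that $\Lambda_t$ converges to some $\Lambda$ with $\Lambda X_\infty=HX_\infty$. Taking the inner product with $X_\infty$ gives $\lambda_t\to\lambda$.

Otherwise $\|X_t\|\to\infty$. Since $\|HX_t\|^2\le\|H\|_2H(X_1)$, the right side of the equation in (2.5) is bounded. Its left side has squared norm $\lambda_t^2+\mu_t^2\|X_{t+1}\|^2$. Hence $\mu_t\to0$.

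Write $X_{t+1}=Y_t+Z_t$, where the columns of $Z_t$ lie in $\mathcal K=\ker H\cap\ker P$ and those of $Y_t$ lie in $\mathcal K^\perp$. The form $H+P$ is positive definite on $\mathcal K^\perp$, so $Y_t$ is bounded. Because $Q$ vanishes on $\ker P$,

$$0=Q(X_{t+1})=Q(Y_t)+2Q(Y_t,Z_t),$$

and thus $Q(X_{t+1},Y_t)=\frac12Q(Y_t)$. Taking the inner product of (2.5) with $Y_t$, we obtain

$$\lambda_t+\tfrac12\mu_tQ(Y_t)=H(X_t)+H(X_t,\Delta_t)+\kappa^{-1}\operatorname{tr}(\Delta_t^\top Y_t).$$

Since $\mu_t\to0$ and $\Delta_t\to0$, it follows that $\lambda_t\to\lambda$. □

**Theorem 5.3.** *For arbitrary data in (1.1), and every step size and start allowed in Algorithm 1,*

$$\lim_{t\to\infty}H(\hat x_t)=\lim_{t\to\infty}H(X_t)=f_*.$$

*The matrices $H-\Lambda_t$ converge to an optimality certificate $S=H-f_*P-\mu Q\succeq0$. In addition:*

*(i) If the rotation equations $\boldsymbol a_i\boldsymbol q=\boldsymbol q\boldsymbol b_i$ have no common nonzero solution, then $X_t$ converges, and the distance from $\hat x_t$ to the set of global minimizers tends to zero.*

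*(ii) If $X_t$ is bounded and $S$ has rank seven, then $H(\hat x_t)-f_*=O(\beta^t)$ for some $\beta<1$.*

*Proof.* By Lemma 5.2, $D_t\to D=G+\kappa S\succeq0$, where $S=H-\lambda P-\mu Q$. Suppose that $S\not\succeq0$.

The matrix $M=G^{-1}D$ is self-adjoint and positive semidefinite for the inner product $G(\cdot,\cdot)$, and it has an eigenvalue below one. Split $z\in\mathbb R^8$ as $z_-+z_+$, according to the eigenvalues below one and those at least one. Put

$$\Psi(z)=G(z_-)-G(z_+).$$

Let $\rho$ be the largest eigenvalue below one, and fix $\theta\in(\rho^2,1)$. Then

$$\theta\Psi(z)-\Psi(Mz)\ge(\theta-\rho^2)G(z_-)+(1-\theta)G(z_+).$$

The right side is positive definite. As $M_t:=G^{-1}D_t\to M$, there is $t_0$ such that $\Psi(M_tz)\le\theta\Psi(z)$ for all $z$ and all $t\ge t_0$.

Since $X_{t_0}$ is nonsingular, some vector $c$ has $\Psi(X_{t_0}c)>0$. By (5.1), $X_tc=M_tX_{t+1}c$, so

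$$\Psi(X_{t+1}c)\ge\theta^{-1}\Psi(X_tc)\qquad(t\ge t_0).$$

Thus $\|X_t\|$ grows exponentially, contradicting (5.2).

Therefore $S\succeq0$, and $H(x)=\lambda+S(x)\ge\lambda$ on $\Omega_4$. By Lemma 5.1,

$$\lambda\le f_*\le H(\hat x_t)\le H(X_t)\to\lambda.$$

This proves the main assertions.

(i) At $\breve{\boldsymbol q}=\epsilon\boldsymbol q'$, the residuals in (1.1) are $\epsilon(\boldsymbol a_i\boldsymbol q'-\boldsymbol q'\boldsymbol b_i)$. The hypothesis thus says that $\ker H\cap\ker P=\{0\}$, that is, $H+P\succ0$. So $X_t$ and $\hat x_t$ are bounded. Lemma 5.2 gives the convergence of $X_t$, and every cluster point of $\hat x_t$ is a global minimizer.

(ii) Now $X_t\to X_\infty$ and $SX_\infty=0$, so $\ker S$ is spanned by some $\bar x\in\Omega_4$. For large $t$, write $X=X_{t+1}=\bar xc^\top+Y$ with $\bar x^\top Y=0$. Put

$$e_{t+1}=H(X)-f_*=S(Y).$$

From $P(X)=1$ we get $|\|c\|-1|\le\|Y\|$. Hence $\bar X=\bar xc^\top/\|c\|\in\widehat\Omega$ satisfies $\|X-\bar X\|^2=O(\|Y\|^2)=O(e_{t+1})$.

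With $\Lambda=\lambda P+\mu Q$, equation (2.5) reads $SX=(\Lambda_t-\Lambda)X+(H-\kappa^{-1}I)\Delta_t$. Take the inner product with $X-\bar X$. Since $S\bar X=0$ and both matrices are feasible,

$$e_{t+1}=\tfrac12(\Lambda_t-\Lambda)(X-\bar X)+O(\|\Delta_t\|\,\|X-\bar X\|),$$

where the first term is the value of a quadratic form. This term is $o(1)\,e_{t+1}$, so $e_{t+1}=O(\|\Delta_t\|^2)$. By (2.4), $e_{t+1}\le C(e_t-e_{t+1})$ for a constant $C$ and all large $t$. Thus $e_t$ decays geometrically, and so does $H(\hat x_t)-f_*\le e_t$. □

## 6 Conclusion

The largest possible number of local minimum values of the dual quaternion least squares model is five. This follows from a sharp bound that depends on the rank of the normalization and not on the dimension. All five can attract the proximal linearized iteration at arbitrarily small noise, whereas its block form approaches the optimal value for all data.

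The examples with five minima are specially constructed, and we do not estimate how often they arise in practice. The convergence theorem is asymptotic, and we report no numerical experiments. An explicit iteration bound for the block algorithm remains to be found.
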